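# Necessary and Sufficient Conditions for Consistency in KL Divergence Estimation via Nearest Neighbor Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

The nearest neighbor estimator of Wang, Kulkarni and Verdú is a standard tool for estimating the Kullback–Leibler (KL) divergence from two samples. This study determines exactly when it is consistent. Let $X\sim P$ and $Y\sim Q$ have densities $p$ and $q$ on $\mathbb R^d$ and finite divergence. The estimator converges in $L_1$ if and only if $\log\{p(X)(1+\|X\|)^d\}$ is integrable and both $\log(1+\|X\|)$ and $\log(1+\|Y\|)$ have a moment of some positive order. The criterion involves no smoothness and no bound on the density ratio, and it allows infinite entropy. The same integrability condition characterizes almost sure convergence whenever $\log\log(e+\|X\|)$ is integrable. For samples of comparable size, we obtain a different exact criterion when the support and the log density ratio are bounded. We also disprove the published claim that finite divergence alone gives almost sure convergence. It fails for a generic density on the unit cube, even with $P=Q$ and equal sample sizes.

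## 1 Introduction

Divergence estimation is the task of computing $D(P\|Q)=\int p\log(p/q)$ from independent samples of two unknown densities. It is used in two-sample comparison, learning on distributions (Póczos et al., 2011) and model selection (Li & Huggins, 2024).

A widely used method compares two distances at each observation from $P$: the distance to its nearest neighbor in its own sample, and the distance to its nearest neighbor in the other sample (Wang et al., 2009). The method needs no bandwidth and no optimization.

The class of distributions on which it works has remained unknown. Wang et al. (2009) stated mean square consistency under logarithmic moment conditions, but Pál et al. (2010) identified an invalid exchange of limit and integral in the proof. Pérez-Cruz (2008) stated almost sure convergence for all pairs of densities with finite divergence. That argument passes from the limit law of one summand to the limit of the average without controlling large summands. Bulinski & Dimitrov (2021) gave rigorous sufficient conditions, which require power moments of the largest and smallest local averages of both densities.

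Results on entropy estimation do not answer the question, for two reasons. First, distances to the sample from $Q$ are averaged under $P$. When the density ratio is unbounded, one observation from $Q$ can influence a large part of that average. Second, the two halves of the estimator can cancel, so their difference may converge when neither half does.

The contributions of this study are the following. (1) We give a necessary and sufficient condition for $L_1$ consistency, valid for every pair of densities with finite divergence. (2) We prove almost sure convergence under a necessary integrability condition and a $\log\log$ moment, with no condition on $q$. (3) We analyze comparable sample sizes, where we obtain a second exact criterion and disprove the claim of Pérez-Cruz (2008).

**Related Work.** The closest result for divergence is that of Bulinski & Dimitrov (2021); Appendix B compares the conditions. Under smoothness assumptions, rates and limit laws are given by Singh & Póczos (2016), Zhao & Lai (2020) and Berrett & Samworth (2023). For the one-sample entropy estimator of Kozachenko & Leonenko (1987), Devroye & Györfi (2022) assumed finite entropy and proved that $L_1$ consistency is equivalent to $E\log(1+\|X\|)<\infty$. They also proved almost sure convergence for compact support.

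We use several ideas from this literature. The separation into a distribution-free term and a differentiation error follows Biau & Devroye (2015) and Devroye & Györfi (2022). Jiao et al. (2018) applied the Besicovitch maximal inequality to entropy estimation. Cone coverings are due to Stone (1977), and Devroye et al. (1994) combined them with bounded differences.

## 2 Preliminaries: Notation, Setup, and the Nearest Neighbor Estimator

### 2.1 Notation, Standard Tools, and Setup

**Notation:** Fix any norm on $\mathbb R^d$. Its closed balls are $B(x,r)$, and its unit ball has volume $v$. Put $R(x)=1+\|x\|$ and $\log^\pm t=\max(\pm\log t,0)$. The digamma function is $\psi$. For measures $\sigma,\tau$, let
$$M_{\sigma/\tau}(x)=\sup_{r>0}\frac{\sigma(B(x,r))}{\tau(B(x,r))}.$$

**Standard Tools:** Besides the Lebesgue differentiation theorem and the strong law with its converse, we use two inequalities. The Besicovitch covering theorem (Mattila, 1995, Chapter 2; Füredi & Loeb, 1994, for general norms) gives a constant $\beta$, depending only on the norm, such that
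$$P(M_{\sigma/P}>t)\le \beta\,\sigma(\mathbb R^d)/t \tag{1}$$
for all finite Borel measures $P,\sigma$ and all $t>0$. McDiarmid's (1989) inequality concerns a function $Z$ of $N$ independent variables that changes by at most $c$ when one variable is replaced. It states that $\Pr(|Z-EZ|>t)\le2\exp\{-2t^2/(Nc^2)\}$.

**Setup:** Throughout, $P$ and $Q$ have Lebesgue densities $p$ and $q$. The variables $X,X_1,X_2,\ldots\sim P$ and $Y,Y_1,Y_2,\ldots\sim Q$ are independent. Write
$$D=D(P\|Q),\qquad f=p/q,\qquad h=pR^d .$$
If $D<\infty$, then $P\ll Q$ and $E|\log f(X)|<\infty$.

### 2.2 Divergence estimation with nearest neighbor distances

Let $1\le k=k_n<n$ and $1\le l=l_m\le m$ be deterministic, with $k_n/n\to0$ and $l_m/m\to0$. Constant $k$ and $l$ are the main case.

**Definition 2.1** (Estimator; Wang et al., 2009). Let $\rho_i$ be the distance from $X_i$ to its $k$-th nearest neighbor among the other points of $X_1,\ldots,X_n$. Let $\nu_m(x)$ be the distance from $x$ to its $l$-th nearest neighbor among $Y_1,\ldots,Y_m$, and put $\nu_i=\nu_m(X_i)$. Then
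$$\widehat D_{n,m}=\frac dn\sum_{i=1}^n\log\frac{\nu_i}{\rho_i}+\log\frac m{n-1}+\psi(k)-\psi(l).$$

**Definition 2.2** (Consistency). The estimator is *weakly consistent* if $\widehat D_{n,m}\to D$ in probability as $\min(n,m)\to\infty$. It is *$L_s$ consistent* if this convergence holds in $L_s$. It is *strongly consistent* if $\widehat D_{n,m_n}\to D$ almost surely for every deterministic sequence $m_n\to\infty$.

Every sequence of pairs tending to infinity has a subsequence contained in a sequence $(n,m_n)$ with $m_n\to\infty$. Thus weak and $L_s$ consistency can also be checked along such sequences.

## 3 Main Results

### 3.1 Theoretical Results

The principal condition concerns $P$ alone. For large $\|x\|$, the function $h$ is comparable to the density of $P$ in log-polar coordinates.

**Assumption 3.1** (Assumption on the Density).

- **E.** $E\big|\log\{p(X)(1+\|X\|)^d\}\big|<\infty$.

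**Assumption 3.2** (Assumptions on the Tails).

- **T1.** $E\log\log(eR(X))<\infty$.
- **T2.** $E(\log R(X))^\varepsilon+E(\log R(Y))^\varepsilon<\infty$ for some $\varepsilon>0$.

T2 implies T1. For the next condition, let $r_u(x)$ be the smallest radius with $P(B(x,r))=u$.

**Assumption 3.3** (Assumption for Comparable Sample Sizes).

- **B.** $d\,E\log\{r_{2u}(X)/r_u(X)\}\to\log2$ as $u\downarrow0$.

The pointwise version of B holds almost surely for every density. Condition B asks that it also hold in mean.

**Theorem 3.4** (Informal. See Theorems 4.3–4.7). Let $D<\infty$.

**(Convergence in Mean)** The estimator is $L_1$ consistent if and only if E and T2 hold.

**(Almost Sure Convergence)** Under T1, weak consistency, strong consistency and E are equivalent.

**(Comparable Sample Sizes)** For constant $k,l$, bounded support and a bounded log density ratio, $L_1$ convergence along all sequences $m_n\asymp n$ is equivalent to B. For a generic density, convergence fails even in probability with $Q=P$ and $m=n$.

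The first two criteria do not depend on $k_n$ or $l_m$. Increasing the number of neighbors therefore cannot repair a failure of consistency in the sense of Definition 2.2.

### 3.2 Examples

**Finite entropy.** If $E|\log p(X)|<\infty$, then E is equivalent to $E\log R(X)<\infty$.

**Moderate tails.** If $E\log R(X)<\infty$, then E is equivalent to $\int p\log^+p<\infty$. Indeed, $E\log^-h(X)$ is then finite by Proposition 4.2(a).

**A regular reference law.** Suppose that $\int q^{1+\varepsilon}<\infty$ and $E\|Y\|^\varepsilon<\infty$ for some $\varepsilon>0$. Then the estimator is strongly and $L_1$ consistent for *every* $P$ with $D<\infty$. To see this, apply the entropy inequality $EF(X)\le D+\log Ee^{F(Y)}$ to $F=\varepsilon\log R$ and $F=\varepsilon\log^+q$. The preceding example then applies, since $\log^+p\le\log^+f+\log^+q$.

**Infinite entropy.** Let $U$ be uniform on $(0,1)$, and take $Q=P$ on the real line. The variable $X=e^{1/U}$ has entropy $+\infty$. Since $h(X)\asymp U^2$, it satisfies E and T2, and the estimator is consistent.

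Its reciprocal $X=e^{-1/U}$ violates E, because $\log p(X)=1/U+2\log U$. It also violates B. On the event $\{U\le u\}$ we have $r_{2u}(X)/r_u(X)\ge e^{1/(2u)}-1$. By Fatou's lemma on the complement, the lower limit in B is at least $\log2+1/2$.

## 4 Overview of the Derivations

This section gives the formal statements. All proofs are in Appendix A.

### 4.1 Reformulation of the estimator

Suppose that $D<\infty$. Define the ball masses and their centered logarithms by
$$U_i=P(B(X_i,\rho_i)),\qquad \xi_i=\log U_i-\psi(k)+\psi(n),$$
$$V_m(x)=Q(B(x,\nu_m(x))),\qquad \zeta_m(x)=\log V_m(x)-\psi(l)+\psi(m+1).$$
Spheres have Lebesgue measure zero. Hence, given $X_i$, the variable $U_i$ is the $k$-th smallest of $n-1$ independent uniform variables. For every $x$, $V_m(x)$ is the $l$-th smallest of $m$ such variables.

Define the differentiation errors by
$$g_P(x,r)=\log\frac{vr^dp(x)}{P(B(x,r))},\qquad g_Q(x,r)=\log\frac{vr^dq(x)}{Q(B(x,r))}.$$
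Both tend to zero as $r\downarrow0$, for $P$-almost every $x$. Substitution into Definition 2.1 gives
$$\widehat D_{n,m}=\frac1n\sum_{i=1}^n\Big\{\log f(X_i)+\zeta_m(X_i)-\xi_i+g_Q(X_i,\nu_i)-g_P(X_i,\rho_i)\Big\}+O\Big(\frac1n+\frac1m\Big), \tag{2}$$
with a deterministic remainder.

**Proposition 4.1.** If $D<\infty$ and $m_n\to\infty$, then, almost surely and in $L_1$,
$$\frac1n\sum_{i=1}^n\xi_i\to0,\qquad \frac1n\sum_{i=1}^n\zeta_{m_n}(X_i)\to0 .$$

For the second limit, we split the space according to whether $f\le m^{1/10}$. Bounded differences apply on the first part. On the second, finite divergence and a covering argument give a bound that holds for every realization of the sample.

**Proposition 4.2.** (a) T1 implies $E\log^-h(X)<\infty$.

(b) Let $s\ge1$, and suppose that $\log h$, $\log f$ and $\log\log(eR)$ belong to $L_s(P)$. Then there is $G\in L_s(P)$ such that, for $P$-almost every $x$ and all $r>0$,
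$$\max\{|g_P(x,r)|,|g_Q(x,r)|\}\le G(x)+(d+2)\log\{1+r/R(x)\}. \tag{3}$$

### 4.2 Derivation of the conditions for arbitrary sample sizes

Sufficiency follows from (2) and the two propositions. For necessity, we compare the estimator at very small and very large values of $m$.

**Theorem 4.3** (Almost sure convergence).

**(Sufficiency)** If E and T1 hold, the estimator is strongly consistent for every density $q$. This includes the case $D=\infty$.

**(Necessity)** If $D<\infty$ and E fails, the estimator is not strongly consistent. If, in addition, T1 holds or $E\log^-p(X)<\infty$, then $\widehat D_{n,m_n}$ is unbounded in probability for some $m_n\to\infty$.

**Theorem 4.4** (Convergence in mean). If $D<\infty$, the following are equivalent.

1. The estimator is $L_1$ consistent.
2. For some $n$, $\limsup_{m\to\infty}E|\widehat D_{n,m}|<\infty$.
3. E and T2 hold.

Moreover, for each $s\ge1$, the estimator is $L_s$ consistent if T2 holds and $\log h,\log f\in L_s(P)$.

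### 4.3 Derivation of the conditions for comparable sample sizes

In this subsection $k$ and $l$ are constant. We write $m_n\asymp n$ when $m_n/n$ is bounded away from zero and infinity.

**Theorem 4.5.** Suppose that $P$ has bounded support and $e^{-L}p\le q\le e^Lp$ for some $L<\infty$. Then $E|\widehat D_{n,m_n}-D|\to0$ for every $m_n\asymp n$ if and only if B holds.

Condition B depends on the spatial arrangement of the mass. Among conditions that depend only on the distribution of the values of $p$, the integrability of $p\log^+p$ cannot be weakened.

**Theorem 4.6.** Let $p_0$ be a density with bounded support and $\int p_0\log^+p_0=\infty$. There is a density $p$ with bounded support that violates B and whose level sets $\{p>t\}$, $t>0$, have the same volumes as those of $p_0$.

The last theorem shows that finite divergence does not imply convergence even in probability.

**Theorem 4.7.** Give the densities on $[0,1]^d$ the $L_1$ metric, and take $Q=P$. For every $p$ in a dense $G_\delta$ set, $|\widehat D_{n,n}|\to\infty$ in probability along a subsequence.

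## 5 Conclusions

Conditions E and T2 characterize $L_1$ consistency of the nearest neighbor divergence estimator among all pairs of densities with finite divergence. Beyond finiteness of the divergence, the density ratio plays no role.

Two cases are not fully characterized. We do not decide weak or strong consistency for every law with an infinite $\log\log$ moment. For comparable sample sizes, the exact criterion is proved only for bounded support and a bounded log density ratio, although the sufficient conditions in Theorems 4.3 and 4.4 apply without these restrictions.

## A Proofs

### A.1 Auxiliary lemmas

The following lemmas are standard in substance. We prove the forms that we need.

**Lemma A.1.** Let $U$ be the $j$-th smallest of $N$ independent uniform variables, and put $Z=\log U-\psi(j)+\psi(N+1)$. Then $EZ=0$ and $Ee^{\sqrt j|Z|/2}\le4$.

*Proof.* By Rényi's representation, $-\log U$ has the law of $\sum_{i=j}^N\eta_i/i$, where the $\eta_i$ are independent standard exponential variables. This gives the mean. For $|u|\le1/2$ we have $-\log(1-u)-u\le u^2$. Hence, for $|t|\le j/2$,
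$$\log Ee^{tZ}\le t^2\sum_{i\ge j}i^{-2}\le2t^2/j .$$
Take $t=\pm\sqrt j/2$ and add the two bounds. ∎

**Lemma A.2.** There is a constant $\gamma$, depending only on the norm, with the following properties.

(a) Inserting a point into a configuration of at least $k+1$ points changes at most $\gamma k$ of their $k$-th nearest neighbor distances.

(b) For $z\in\mathbb R^d$, let $\Phi_z(x)=Q(B(x,\|x-z\|))$. Then $Q(\Phi_z\le t)\le\gamma t$ for all $t>0$.

*Proof.* Cover the unit sphere by $\gamma$ closed subsets of diameter at most one, and take the cones they generate. If $a,b$ lie in one cone and $\|a\|\le\|b\|$, then
$$\|a-b\|\le\|b\|. \tag{4}$$
For $a\neq0$, this follows by passing through $\|a\|b/\|b\|$, which is within $\|a\|$ of $a$ and at distance $\|b\|-\|a\|$ from $b$.

(a) Translate the cones to the inserted point $z$. A point $x$ is affected only if $\|x-z\|$ is strictly less than its old neighbor distance. In each cone, take an affected point $x$ farthest from $z$. By (4), the other affected points in that cone are within $\|x-z\|$ of $x$. There are therefore at most $k-1$ of them.

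(b) Let $S$ be the part of $\{\Phi_z\le t\}$ in one translated cone. For $x\in S$, (4) gives $Q\{y\in S:\|y-z\|\le\|x-z\|\}\le t$. Take a farthest $x\in S$ if one exists, and otherwise let $\|x-z\|$ increase to its supremum. This gives $Q(S)\le t$. ∎

**Lemma A.3.** If $dP=\phi\,d\mu$ for a locally finite measure $\mu$, then
$$P(M_{P/\mu}>2t)\le2\beta P(\phi>t).$$
Consequently, $\log^+\phi\in L_s(P)$ implies $\log^+M_{P/\mu}\in L_s(P)$.

*Proof.* If a ball $B$ satisfies $P(B)>2t\mu(B)$, then $P(B\cap\{\phi\le t\})<P(B)/2$. Thus $M_{\sigma/P}>1/2$ at its center, where $\sigma$ is $P$ restricted to $\{\phi>t\}$. Apply (1). ∎

### A.2 Proofs for Section 4.1

*Proof of Proposition 4.1.* Both averages are bounded in $L_2$ by Lemma A.1, so it suffices to prove almost sure convergence.

**Step 1: the first average.** Fix $t>0$. For indices with $k\ge n^{1/4}$, Lemma A.1 gives
$$\Pr(\max_i|\xi_i|>t)\le4n\exp(-tn^{1/8}/2),$$
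which is summable.

For the other indices, clip each $\xi_i$ to $[-8\log n,8\log n]$. The probability that clipping changes any term is at most $4n^{-3}$, and the mean of a clipped term tends to zero. By Lemma A.2(a), replacing one observation changes at most $2\gamma k+1$ terms. The clipped average therefore changes by $O(n^{-3/4}\log n)$. McDiarmid's inequality gives summable deviation probabilities, and the Borel–Cantelli lemma applies.

**Step 2: reduction of the second average to an integral.** Given the $Y$ sample, the variables $\zeta_m(X_i)$ are independent and identically distributed. Expanding the fourth power and using Lemma A.1 gives
$$E\Big(\frac1n\sum_{i=1}^n\zeta_m(X_i)-\int\zeta_m\,dP\Big)^4\le\frac C{n^2},$$
uniformly in $m$. It remains to prove that $\int\zeta_m\,dP\to0$ almost surely as $m\to\infty$.

For indices with $l\ge m^{1/10}$, Jensen's inequality and Lemma A.1 give $E|\int\zeta_m\,dP|^{40}\le Cl^{-20}\le Cm^{-2}$. This settles those indices. From now on let $l<m^{1/10}$, and put
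$$b=m^{1/10},\qquad A=\{f\le b\}.$$

**Step 3: the region with a large ratio.** Let $W=mV_m/l$, so that $|\zeta_m-\log W|\le2$. If $W(x)\le u$, at least $l$ indices $j\le m$ satisfy $\Phi_{Y_j}(x)\le ul/m$. By Lemma A.2(b), for every sample,
$$Q(W\le u)\le\gamma u,\qquad\text{and hence}\qquad\int W^{-1/2}dQ\le1+\gamma .$$
On $A^c$ we have $\log^+W\le\log m\le10\log f$ and
$$\log^-W\le4\log f+\log^+\frac1{f^4W}\le4\log f+2f^{-2}W^{-1/2}.$$
Since $dP=f\,dQ$, it follows that
$$\int_{A^c}|\zeta_m|\,dP\le\int_{\{f>b\}}(2+14\log f)\,dP+\frac{2(1+\gamma)}b .$$
The right side is deterministic. It tends to zero because $D<\infty$.

**Step 4: the region with a small ratio.** Put $t_0=m^{-3/4}$ and
$$Z=\int_A\log\min(V_m,t_0)\,dP,\qquad Z'=\int_A\log^+(V_m/t_0)\,dP .$$
Then $\int_A\zeta_m\,dP=Z-EZ+Z'-EZ'$. For large $m$, Chernoff's bound gives
$$EZ'\le(\log m)\Pr\{\mathrm{Bin}(m,t_0)<l\}\le(\log m)e^{-m^{1/4}/8}.$$
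This is summable, so $Z'-EZ'\to0$ almost surely.

Now insert a point $z$ into a sample of size $m-1$, keeping $l$ fixed. If the neighbor distance at $x$ decreases, the new ball contains $z$ and has $Q$-mass at least $\Phi_z(x)$. Thus the insertion decreases the integral defining $Z$ by an amount between zero and
$$b\int\log^+(t_0/\Phi_z)\,dQ=b\int_0^\infty Q(\Phi_z<t_0e^{-u})\,du\le b\gamma t_0 .$$
Replacing one observation therefore changes $Z$ by at most $\gamma m^{-13/20}$. McDiarmid's inequality gives
$$\Pr(|Z-EZ|>t)\le2\exp(-2t^2m^{3/10}/\gamma^2),$$
which is summable. ∎

*Proof of Proposition 4.2.* Define
$$w=R^{-d}\{\log(eR)\}^{-2},\qquad d\lambda=w\,dx,\qquad d\mu=R^{-d}dx .$$
The measure $\lambda$ is finite, and $dP=h\,d\mu$.

(a) We have $P(p/w<e^{-t})\le e^{-t}\lambda(\mathbb R^d)$, so $\log^-(p/w)\in L_1(P)$. Now use $\log h=\log(p/w)-2\log\log(eR)$.

(b) Write $B=B(x,r)$ and $a=1+r/R(x)$. For $y\in B$ we have $R(y)\le aR(x)$ and $\log(eR(y))\le a\log(eR(x))$. Hence $\lambda(B)\ge vr^dw(x)a^{-d-2}$, and
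$$g_P(x,r)\le\log h(x)+2\log\log(eR(x))+\log M_{\lambda/P}(x)+(d+2)\log a .$$

If $r\le R(x)/2$, then $R\ge R(x)/2$ on $B$, so
$$P(B)\le M_{P/\mu}(x)\,2^dv\,\{r/R(x)\}^d . \tag{5}$$
In this case $-g_P(x,r)\le\log\{2^dM_{P/\mu}(x)/h(x)\}$. If $r>R(x)/2$, then $P(B)\le1$ gives $-g_P(x,r)\le\log\{2^d/(vh(x))\}$.

Finally, $g_Q-g_P=-\log f+\log\{P(B)/Q(B)\}$, so
$$|g_Q-g_P|\le|\log f|+\log^+M_{P/Q}+\log^+M_{Q/P}.$$
The functions $\log^+M_{\lambda/P}$ and $\log^+M_{Q/P}$ have all moments under $P$ by (1). The functions $\log^+M_{P/\mu}$ and $\log^+M_{P/Q}$ belong to $L_s(P)$ by Lemma A.3. Adding these bounds gives $G$. ∎

### A.3 Proofs for Section 4.2

*Proof of Theorem 4.3, sufficiency.* First let $D<\infty$. By (2), the strong law and Proposition 4.1, it suffices to show that the averages of $|g_P(X_i,\rho_i)|$ and $|g_Q(X_i,\nu_i)|$ tend to zero.

Choose $a\ge1$ with $P(B(0,a))>0$. Almost surely, this ball eventually contains at least $k+1$ points of the first sample and $l$ points of the second. From then on, $\rho_i,\nu_i\le aR(X_i)$ for all $i$. By (3), both errors are at most
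$$G'(X_i):=G(X_i)+(d+2)\log(1+a).$$

Fix $\delta\in(0,1]$ and a compact set $K\subset\operatorname{supp}P$. Cover $K$ by finitely many balls of radius $\delta/2$ centered in $K$. Each has positive mass under $P$ and $Q$. Since $k=o(n)$ and $l=o(m)$, almost surely we eventually have $\rho_i,\nu_i\le\delta$ whenever $X_i\in K$. By the strong law, the upper limit of either average is at most
$$E\sup_{r\le\delta}\max\{|g_P(X,r)|,|g_Q(X,r)|\}+E[G'(X);X\notin K].$$
Let $\delta\downarrow0$ and $K\uparrow\operatorname{supp}P$ along sequences. Both terms vanish by dominated convergence.

Now let $D=\infty$. For $0<\varepsilon<1/2$, put $Q_\varepsilon=(1-\varepsilon)Q+\varepsilon P$, so that $D(P\|Q_\varepsilon)\le\log(1/\varepsilon)$. Generate a sample from $Q_\varepsilon$ by independent coin flips, using $Y_1,Y_2,\ldots$ for the successive draws from $Q$ and fresh draws from $P$. Almost surely, its first $2m$ points contain $Y_1,\ldots,Y_m$ for all large $m$.

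Let $\widehat D^\varepsilon$ be the estimator for this sample, with neighbor order $l_{\lceil j/2\rceil}$ at sample size $j$. Adding points cannot increase a neighbor distance, so eventually $\widehat D_{n,m_n}\ge\widehat D^\varepsilon_{n,2m_n}-\log2$. The finite case gives
$$\liminf_n\widehat D_{n,m_n}\ge D(P\|Q_\varepsilon)-\log2\quad\text{almost surely}.$$
As $\varepsilon\downarrow0$, the right side tends to infinity by lower semicontinuity of the divergence. ∎

For the necessity arguments, write $\widehat D_{n,m}=J_{n,m}-H_n$, where
$$H_n=\frac1n\sum_{i=1}^n\log\frac{(n-1)v\rho_i^d}{R(X_i)^d}-\psi(k),\qquad J_{n,m}=\frac1n\sum_{i=1}^n\log\frac{mv\nu_i^d}{R(X_i)^d}-\psi(l).$$
Also put $S_n=n^{-1}\sum_{i=1}^n\{\log h(X_i)-\log f(X_i)\}$.

**Lemma A.4.** Let $D<\infty$.

(a) For each $m$ and almost every $Y$ sample, $\log(\nu_m/R)\in L_1(P)$. In particular, $J_{n,m}$ has a finite almost sure limit as $n\to\infty$.

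(b) We have $J_{n,m}=-S_n+n^{-1}\sum_i\zeta_m(X_i)+e_{n,m}$, where, for each fixed $n$, $e_{n,m}\to0$ almost surely as $m\to\infty$.

*Proof.* (a) For a fixed sample, $\nu_m/R$ is bounded above. For a lower bound, use $\nu_m(x)\ge\min_j\|x-Y_j\|$ and
$$\frac{\|x-y\|}{R(x)}\ge\frac{\min(1,\|x-y\|)}{1+R(y)}.$$
The function $y\mapsto\int\log^-\|x-y\|\,dP(x)$ has Lebesgue integral $\int\log^-\|z\|\,dz<\infty$. It is therefore finite at every $Y_j$ almost surely. The limit follows from the strong law, conditionally on the $Y$ sample.

(b) Direct substitution gives $e_{n,m}=n^{-1}\sum_ig_Q(X_i,\nu_i)+\log m-\psi(m+1)$. Almost surely, each $X_i$ lies in $\operatorname{supp}Q$, and hence $\nu_m(X_i)\to0$. ∎

*Proof of Theorem 4.3, necessity.* Choose $m'_n\ge n$ with $\Pr(|e_{n,m'_n}|>1/n)\le2^{-n}$. By Lemma A.4(b) and Proposition 4.1, $J_{n,m'_n}+S_n\to0$ almost surely. For any sequence $m_n$, we therefore have
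$$\widehat D_{n,m_n}-\widehat D_{n,m'_n}=J_{n,m_n}+S_n+o(1)\quad\text{almost surely}. \tag{6}$$

If E fails, the summands of $S_n$ are not integrable. The converse of the strong law gives $\limsup|S_n|=\infty$ almost surely. By Lemma A.4(a), we can choose $n_1<n_2<\cdots$ such that, with probability at least $1-2^{-j}$,
$$|J_{n,j}+S_n|>j\quad\text{for some }n\in[n_j,n_{j+1}).$$
Set $m_n=j$ on this block. By Borel–Cantelli, (6) is almost surely unbounded. This rules out strong consistency.

Under either additional assumption, $E\log^-h(X)<\infty$, by Proposition 4.2(a) or because $h\ge p$. Then $S_n\to+\infty$ almost surely. Choose the $n_j$ instead so that, with probability at least $1-2^{-j}$, we have $J_{n,j}+S_n>j$ for all $n\ge n_j$. Now (6) tends to infinity almost surely. The two estimators in (6) cannot both be bounded in probability. ∎

*Proof of Theorem 4.4.* Clearly 1 implies 2.

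**Sufficiency.** We prove the $L_s$ statement, whose case $s=1$ shows that 3 implies 1. T2 gives all moments of $\log\log(eR(X))$. Thus Theorem 4.3 and Proposition 4.2(b) apply. It remains to prove uniform integrability of $|\widehat D_{n,m_n}|^s$ for large $n$.

Let $N_X$ be the $(k+1)$-th smallest norm in the first sample, and $N_Y$ the $l$-th smallest norm in the second. Then $\rho_i\le\|X_i\|+N_X$ and $\nu_i\le\|X_i\|+N_Y$. By (2) and (3),
$$|\widehat D_{n,m}|\le C+\frac1n\sum_i(|\log f|+2G)(X_i)+\frac1n\sum_i(|\xi_i|+|\zeta_m(X_i)|)+(d+2)\log\{(2+N_X)(2+N_Y)\}.$$
The first average converges in $L_s$. The second is bounded in $L_{2s}$ by Lemma A.1.

By T2, $\pi(t):=\Pr\{\log(2+\|X\|)>t\}\le Ct^{-\varepsilon}$. When $k\le n/2$, a union bound over subsets of the sample gives
$$\Pr\{\log(2+N_X)>t\}\le2^n\pi(t)^{n/2}\le(4Ct^{-\varepsilon})^{n/2}.$$
Hence $\log(2+N_X)$ is bounded in $L_{2s}$ for large $n$. The same argument applies to $N_Y$, and uniform integrability follows.

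**Necessity.** Assume 2. Fix $n$ and $m_0$ with $\sup_{m\ge m_0}E|\widehat D_{n,m}|<\infty$. By Fubini's theorem and Lemma A.4(a), there is a $Y$ sample for which both $\widehat D_{n,m_0}$ and $J_{n,m_0}$ are integrable in the $X$ sample. Since $H_n$ does not depend on the $Y$ sample,
$$E|H_n|<\infty,\qquad\text{and so}\qquad\sup_{m\ge m_0}E|J_{n,m}|<\infty .$$
Lemma A.4(b), Lemma A.1 and Fatou's lemma now give $E|S_n|<\infty$. If a sum of independent finite variables is integrable, then so is each summand, by Fubini's theorem. Since $\log f\in L_1(P)$, E follows.

Next, fix an $X$ sample for which $J_{n,m_0}$ is integrable in the $Y$ sample. Every $\nu_i$ is at least $\min_{j\le m_0}\|Y_j\|-\max_{i'}\|X_{i'}\|$. Therefore
$$E\log^+\min_{j\le m_0}\|Y_j\|<\infty .$$
Markov's inequality gives $\Pr(\log^+\|Y\|>t)^{m_0}\le C/t$. This proves the part of T2 concerning $Y$, for $\varepsilon<1/m_0$.

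Finally, apply (5) with $x=X_1$ and $r=\rho_1$, on the event $\rho_1\le R(X_1)/2$. The variable $\log U_1$ is integrable by Lemma A.1, and $\log^+M_{P/\mu}(X_1)$ is integrable by E and Lemma A.3. Hence $E\log^-\{\rho_1/R(X_1)\}<\infty$. Because $H_n$ is integrable, we also get $E\log^+\{\rho_1/R(X_1)\}<\infty$. Conditioning on $X_1$ gives
$$E\log^+\min_{2\le j\le n}\|X_j\|<\infty .$$
The same Markov argument proves the part of T2 concerning $X$. ∎

### A.4 Proofs for Section 4.3

*Proof of Theorem 4.5.* Put $a=\log2$ and $\varphi_x(t)=-d\log r_{e^{-t}}(x)$ for $t\ge0$. This function is nondecreasing in $t$. It is bounded on $\operatorname{supp}P\times[0,t_0]$ for every $t_0$, by bounded support and absolute continuity. Lebesgue differentiation gives
$$\varphi_x(t)-t\to\log\{vp(x)\}\quad\text{as }t\to\infty,\ \text{for $P$-almost every }x. \tag{7}$$
Condition B says that $E\{\varphi_X(t+a)-\varphi_X(t)\}\to a$.

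**Sufficiency.** Let $\omega_x(j)$ be the oscillation of $\varphi_x(t)-t$ on $[ja,(j+1)a]$. By (7), it tends to zero almost everywhere. It is at most $a+\varphi_x((j+1)a)-\varphi_x(ja)$, which converges to $2a$ almost everywhere and in expectation. The generalized dominated convergence theorem gives $\bar\omega(j):=E\omega_X(j)\to0$.

Put
$$T=-\log U_1,\qquad T'=-\log V_m(X_1),\qquad T''=-\log P(B(X_1,\nu_1)).$$
The pair $(T,T')$ is independent of $X_1$, and $|T''-T'|\le L$. Almost surely, $\rho_1$ and $\nu_1$ are the smallest radii giving their respective $P$-masses; for $\nu_1$ we use that $P$ and $Q$ have the same null sets. Hence
$$g_P(X_1,\nu_1)-g_P(X_1,\rho_1)=\{\varphi_{X_1}(T)-T\}-\{\varphi_{X_1}(T'')-T''\}.$$
Let $I$ be the smallest interval containing $T$, $T'-L$ and $T'+L$. Sum the oscillations over the intervals $[ja,(j+1)a]$ that meet $I$. By independence, the expected absolute value of the last display is at most
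$$E\Big[\big(|I|/a+2\big)\sup_{j\ge0:\,(j+1)a\ge\min I}\bar\omega(j)\Big].$$
For $m_n\asymp n$, Lemma A.1 shows that $|I|$ is bounded in $L_2$ and that $\min I\to\infty$ in probability. The bound therefore tends to zero.

Also, $g_Q(X_1,\nu_1)-g_P(X_1,\nu_1)$ is bounded in absolute value by $2L$ and tends to zero almost surely. Equation (2) and Proposition 4.1 give $L_1$ convergence.

**Necessity.** Write $T_n$ for $T$ at sample size $n$. Then $T_{2n}\ge T_n$, and the pair is independent of $X_1$. Subtracting $E\widehat D_{n,n}$ from $E\widehat D_{2n,n}$ cancels the terms involving $Q$, so
$$E\Delta_n\to a,\qquad\text{where }\Delta_n=\varphi_{X_1}(T_{2n})-\varphi_{X_1}(T_n)\ge0 .$$
Moreover, $E(T_{2n}-T_n)=\psi(2n)-\psi(n)\to a$.

Fix $\eta>0$. By Egorov's theorem, choose $A\subset\operatorname{supp}P$ with $P(A)\ge1-\eta$ on which $\log p$ is bounded and (7) is uniform. Then $\varphi_x(t)-t$ is bounded on $A\times[0,\infty)$, and $E[\Delta_n;X_1\in A]\to aP(A)$. Consequently,
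$$\limsup_nE[\Delta_n;X_1\notin A]\le a\eta .$$

The event $\{T_n\le\log n,\ T_{2n}\ge\log n+2\}$ is independent of $X_1$. For large $n$, its probability is at least a constant $c>0$ depending only on $k$. Indeed, it occurs if none of $X_2,\ldots,X_n$ lies in the ball of mass $1/n$ about $X_1$, while at least $k$ of $X_{n+1},\ldots,X_{2n}$ lie in the ball of mass $e^{-2}/n$. Thus
$$\limsup_nE[\varphi_X(\log n+2)-\varphi_X(\log n);X\notin A]\le a\eta/c .$$
The interval $[t,t+a]$ lies in $[\log n,\log n+2]$ for $n=\lfloor e^t\rfloor$. Together with uniform convergence on $A$, this gives
$$\limsup_{t\to\infty}E\{\varphi_X(t+a)-\varphi_X(t)\}\le a+a\eta/c .$$
The lower limit is at least $a$ by Fatou's lemma. Letting $\eta\downarrow0$ proves B. ∎

*Proof of Theorem 4.6.* Choose increasing levels $t_j\ge2^{(j+1)d}$ such that the sets $A_j=\{t_j<p_0\le t_{j+1}\}$ satisfy
$$\int_{A_j}p_0\log(2^{-jd}p_0)\ge j .$$
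This is possible because every tail of $\int p_0\log^+p_0$ is infinite. Choose disjoint cubes $K_j$ of side $2^{-j}$ in a bounded region outside the support of $p_0$.

Fix $j$, and let $N=b^d$ for a large integer $b$. Divide $A_j$ into $N$ pieces of equal $p_0$-mass $u_j\le1/N$, in increasing order of the values of $p_0$. Let piece $i$ have volume $a_i$ and mean density $\bar p_i=u_j/a_i\ge t_j$. The oscillations of $\log p_0$ on the pieces sum to at most $\log(t_{j+1}/t_j)$. For sufficiently large $b$ we therefore have $u_j\le1/(2j)$ and
$$\sum_{i=1}^Nu_j\log(2^{-jd}\bar p_i)\ge j-1 .$$

Divide $K_j$ into $N$ cells of side $\ell=2^{-j}/b$. We have $a_i\le1/(N\bar p_i)\le(\ell/2)^d$. Move piece $i$, with its density values, by a measure-preserving isomorphism onto the cube of volume $a_i$ at the center of cell $i$. Do this for every $j$, and leave $p_0$ in place on $\{p_0\le t_1\}$. The resulting density $p$ has bounded support and the required level set volumes.

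For $x$ in the image of piece $i$, we have $r_{u_j}(x)\le Ca_i^{1/d}$ and $r_{2u_j}(x)\ge\ell/C$, with $C$ depending only on the norm. Hence
$$d\log\{r_{2u_j}(x)/r_{u_j}(x)\}\ge\log(2^{-jd}\bar p_i)-C' .$$
The left side is nonnegative at all other points. Its expectation is thus at least $j-1-C'$, and B fails. ∎

*Proof of Theorem 4.7.* For $N\ge1$, let $O_N$ be the set of densities for which
$$\Pr(|\widehat D_{n,n}|>N)>1-1/N\quad\text{for some }n\ge N .$$
For each $n$, this probability is continuous in $p$ in the $L_1$ metric, so $O_N$ is open. The space of densities is complete. By Baire's theorem, it suffices to show that each $O_N$ is dense.

Fix a density $p_0$. Take distinct interior points $z_1,\ldots,z_J$ of the cube and positive numbers $a_1,\ldots,a_J$ that are linearly independent over the rationals. For large $\tau$, let $p_\tau$ be the mixture that gives weight $1-J/n$ to $p_0$ and weight $1/n$ to the uniform law on each ball $B(z_j,e^{-a_j\tau})$. Then $\|p_\tau-p_0\|_1\le2J/n$.

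Couple the samples for different $\tau$ by keeping the component labels and the draws from $p_0$ fixed, and rescaling the other draws about their centers. Let $N_j$ and $N'_j$ count the $X$ and $Y$ observations from component $j$.

Consider an observation $X_i$ from component $j$, and let $\tau\to\infty$. Then $-\tau^{-1}\log\rho_i$ tends to $a_j$ if $N_j>k$, and to zero otherwise. Similarly, $-\tau^{-1}\log\nu_i$ tends to $a_j$ if $N'_j\ge l$, and to zero otherwise. Both limits are zero for observations from $p_0$. Hence, almost surely,
$$\frac{\widehat D_{n,n}}\tau\longrightarrow\frac dn\sum_{j=1}^Ja_jN_j\big(\mathbf 1\{N_j>k\}-\mathbf 1\{N'_j\ge l\}\big).$$
By rational independence, the limit is nonzero whenever some $j$ has $N_j>k$ and $N'_j=0$.

As $n\to\infty$ with $J$ fixed, the counts converge in law to independent Poisson variables of mean one. The probability that no such $j$ exists therefore tends to $\theta^J$, for a constant $\theta<1$ depending only on $k$. Choose $J$ large, then $n$ large, and then $\tau$ large. The resulting $p_\tau$ belongs to $O_N$ and is as close to $p_0$ as desired. ∎

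## B Comparison with Existing Conditions

Wang et al. (2009) assume moments of order greater than one for $\log p(X)$, $\log q(X)$, $\log\|X_1-X_2\|$ and $\log\|X-Y\|$ in their statement of asymptotic unbiasedness. They assume moments of order greater than two for mean square consistency. By Fubini's theorem, moments of order $s$ for the two log distances give moments of order $s$ for $\log R(X)$ and $\log R(Y)$. Theorem 4.4 therefore proves both statements, already at the endpoint orders one and two.

Bulinski & Dimitrov (2021) also assume moments of the log distances. They further require, under $P$, a positive power moment of the supremum of local averages of each density and a negative power moment of the infimum. By Lebesgue differentiation, these conditions give exponential moments of $|\log p(X)|$ and $|\log q(X)|$. Theorem 4.4 replaces them by first moments for $L_1$ consistency and second moments for $L_2$ consistency, and it needs no assumption on local averages. For $L_1$ consistency, its conditions are also necessary.
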